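\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Reg}{\operatorname{Reg}_{T}^{\mathrm{SDAC}}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\MH}{\mathcal{M}_H}

\title{A Running-Maximum Proof of the Regret Bound for Simplex
Disturbance-Action Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(\sqrt{T\log(H+1)})$ regret theorem of Asgari
and Neely for online control of a scalar storage system. The controller, the
hypotheses, and the constants are unchanged, and every positive step size is
covered. Their controller runs entropic mirror descent on a subprobability
simplex. We solve this recursion explicitly: its iterates are exponential
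weights divided by a running maximum of the total weight. After interpolation
in time, the cumulative linearized loss has a closed form. The remaining terms
of the regret bound both follow from one estimate on the speed of the
interpolated parameter. The proof uses one-variable calculus and the
Cauchy--Schwarz inequality. It needs no strong convexity, Pinsker-type
inequality, or Bregman identity.
\end{abstract}

\begin{IEEEkeywords}
Online control, storage systems, regret bounds, exponential weights, running
maximum.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Problem Setting}
\IEEEPARstart{A}{battery} or a reservoir can release only what it holds, so
each decision restricts the later ones. Asgari and Neely \cite{AN} showed how
to control such a system when arrivals and costs are adversarial. Their
\emph{Simplex Disturbance-Action Control} (SDAC) policies are indexed by a
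subprobability simplex. Their main result \cite[Thm.~1]{AN} bounds the regret
of a controller that learns this index by entropic online mirror descent (OMD).

The longest part of their proof concerns the learning rule. On the probability
simplex, entropic OMD is the exponential weights algorithm, which can be
analyzed directly through the logarithm of the total weight. On the
subprobability simplex, the weights are rescaled only in some rounds, and the
iterate depends on the order of the past gradients. The analysis in \cite{AN}
uses the general theory of mirror descent instead.

We show that a direct analysis is still available. All dependence on the order
of the gradients is carried by one number, the largest total weight seen so far.

\subsection{Model and Information Pattern}
The stored amount obeys $x_{t+1}=\alpha x_t-u_t+w_t$, and the release $u_t$
must lie in $[0,\alpha x_t]$. The controller commits to $u_t$ first. It then
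learns the arrival $w_t$ and a convex function $c_t$, and pays $c_t(x_t,u_t)$.
Section~\ref{sec:model} lists the hypotheses, which are those of \cite{AN}.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Solution of the update.}
We write the OMD iterate as a vector of exponential weights divided by a running
maximum $N$ of their sum $S$. In continuous time, the decrease of $\log N+S/N$
equals the step size times the linearized loss.

\item \textbf{A shorter regret proof.}
This representation gives the regret and movement bounds for the update
together (Lemma~\ref{lem:max}). It replaces the strong convexity, movement, and
OMD regret lemmas of \cite{AN}, as well as the estimate of the initial
divergence. The full theorem follows without appeal to any cited result.
\end{itemize}

\subsection{Related Work}

\paragraph{Online control}
Splitting regret into a surrogate term and a movement term is standard
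\cite{anava,agarwal}, and we keep this split. The policy class, the controller,
and the theorem are due to Asgari and Neely \cite{AN}. Our treatment of clipping
is their contraction argument, written with signed errors.

A follow-up paper \cite{cumulative} removes the factor $\sqrt{\log(H+1)}$ and
proves a matching lower bound. It analyzes a different controller, based on
weighted Euclidean projection, and gives no bound for the entropic one. We take
from it the state formula used in Lemma~\ref{lem:fixed}
\cite[Lemma~3.1]{cumulative}.

\paragraph{Exponential weights}
The logarithm of the total weight is the classical potential for exponential
weights \cite{LW,FS}. Sorin \cite{sorin} derives discrete regret bounds from a
continuous-time version of that algorithm. Kwon and Mertikopoulos \cite{KM}
extend the method to general regularizers, and our passage from continuous to
discrete time follows their Theorem~5.1. Their strategies are functions of the
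cumulative gradient, and their discretization bound rests on strong convexity.
The update studied here is not of that form; see Section~\ref{sec:discussion}.

\paragraph{Running maxima}
Solving a one-sided recursion by a running maximum is familiar from queueing
theory \cite{lindley}. Up to an additive constant, our potential has the
Az\'ema--Yor form $F(N)-F'(N)(N-S)$ with $F=\log$ \cite{AY,CEO}. The
cancellation in its derivative is the basic property of those processes. Our
contribution is to recognize this structure in the OMD update. We do not know
of an earlier regret proof that uses it in this way.

\section{Model and Regret Benchmark}
\label{sec:model}

Let $T$ and $H$ be positive integers, let $\alpha\in(0,1)$, and put
$[n]\triangleq\{1,\ldots,n\}$. Logarithms are natural. The arrivals satisfy
$w_t\in[0,1]$ for $t\in[T]$ and $w_t=0$ for $t\le0$. The dynamics are
\begin{equation}
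\label{eq:dynamics}
x_1=0,\qquad x_{t+1}=\alpha x_t-u_t+w_t.
\end{equation}
A trajectory is \emph{feasible} if $0\le u_t\le\alpha x_t$ for all $t\in[T]$.
In that case $0\le x_{t+1}\le\alpha x_t+1$, so every pair $(x_t,u_t)$ lies in
\[
\mathcal{D}_\alpha\triangleq
\{(x,u):0\le x\le(1-\alpha)^{-1},\ 0\le u\le\alpha x\}.
\]

The costs $c_t:\mathbb{R}_{\ge0}^2\to\mathbb{R}$ are convex. For some
$L_x,L_u>0$, they satisfy
\begin{equation}
\label{eq:lipschitz}
|c_t(x,u)-c_t(x',u')|\le L_x|x-x'|+L_u|u-u'|
\end{equation}
on $\mathcal{D}_\alpha$. At each point of $\mathcal{D}_\alpha$, the controller
can query a subgradient $(\zeta^x,\zeta^u)$ of $c_t$ with $|\zeta^x|\le L_x$ and
$|\zeta^u|\le L_u$.

Let $(x_t,u_t)$ be the online trajectory, and let $(x_t(\m),u_t(\m))$ be the
trajectory of the fixed policy $\m\in\MH$ of Section~\ref{sec:sdac}. The regret
$\Reg(H)$ is
\[
\max_{\m\in\MH}\sum_{t=1}^T
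\Bigl(c_t(x_t,u_t)-c_t\bigl(x_t(\m),u_t(\m)\bigr)\Bigr).
\]
Our estimates hold for each realized sequence of arrivals and costs, so the
adversary may be adaptive.

\section{Simplex Disturbance-Action Control (SDAC)}
\label{sec:sdac}

The parameter set is
$\MH\triangleq\{\m\in\mathbb{R}_{\ge0}^H:\|\m\|_1\le1\}$. Its vertices are
$\mathbf{0}$ and the unit vectors $\mathbf{e}_1,\ldots,\mathbf{e}_H$. For
$i\in[H]$, set
\[
\phi^u_{t,i}\triangleq\alpha^iw_{t-i},
\qquad
\phi^x_{t,i}\triangleq-\sum_{j>i}\alpha^{j-1}w_{t-j}.
\]
Since the arrivals lie in $[0,1]$,
\begin{equation}
\label{eq:phi}
\|\bphi_t^u\|_\infty\le\alpha,
\qquad
\|\bphi_t^x\|_\infty\le\frac{\alpha}{1-\alpha}.
\end{equation}
The policy $\m$ releases $u_t(\m)\triangleq\langle\bphi_t^u,\m\rangle$, and its
state $x_t(\m)$ follows \eqref{eq:dynamics}.

\begin{lemma}[Fixed policies {\cite{AN,cumulative}}]
\label{lem:fixed}
Every policy $\m\in\MH$ is feasible, and
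$x_t(\m)=x_t(\mathbf{0})+\langle\bphi_t^x,\m\rangle$ for $t\in[T+1]$.
\end{lemma}

\begin{proof}
Put $m_i=0$ for $i>H$. We claim that
\[
x_t(\m)=\sum_{j\ge1}\alpha^{j-1}w_{t-j}\Bigl(1-\sum_{i<j}m_i\Bigr).
\]
Both sides vanish at $t=1$. If the claim holds at $t$, then
\[
\alpha x_t(\m)-u_t(\m)
=\sum_{j\ge1}\alpha^{j}w_{t-j}\Bigl(1-\sum_{i\le j}m_i\Bigr)\ge0.
\]
As $u_t(\m)\ge0$, this is feasibility at $t$, and adding $w_t$ yields the claim
at $t+1$. The coefficient of $m_i$ in the claim is $\phi^x_{t,i}$.
\end{proof}

\section{Online SDAC Controller}
\label{sec:controller}

The controller of \cite{AN} has a step size $\eta>0$ and starts from
$m_{1,i}=1/(H+1)$ for $i\in[H]$.

\paragraph{Action selection}
In round $t$ it releases
\begin{equation}
\label{eq:clip}
u_t=\min\{u_t(\m_t),\alpha x_t\}.
\end{equation}
Because $u_t(\m_t)\ge0$, the state stays nonnegative and the online trajectory
is feasible.

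\paragraph{Parameter update}
It then queries a subgradient $(\zeta_t^x,\zeta_t^u)$ of $c_t$ at
$(x_t(\m_t),u_t(\m_t))$ and forms
$\g_t\triangleq\zeta_t^x\bphi_t^x+\zeta_t^u\bphi_t^u$. By \eqref{eq:phi},
\begin{equation}
\label{eq:G}
\|\g_t\|_\infty\le G_\alpha\triangleq
\alpha\Bigl(\frac{L_x}{1-\alpha}+L_u\Bigr).
\end{equation}
The next parameter is
\begin{equation}
\label{eq:update}
\begin{aligned}
m_{t+1,i}&=m_{t,i}e^{-\eta g_{t,i}}/Z_t,\\
Z_t&\triangleq\max\Bigl\{1,\sum_{j=1}^H m_{t,j}e^{-\eta g_{t,j}}\Bigr\}.
\end{aligned}
\end{equation}
This step is given in \cite{AN} both as \eqref{eq:update} and as an OMD
minimization. Appendix~\ref{app:controller} checks that the two forms agree.
The regret proof uses only \eqref{eq:update}.

\section{Regret Upper Bound}

The following is \cite[Thm.~1]{AN}. Both statements of this section are proved
in Appendix~\ref{app:regret}.

\begin{theorem}[Regret against fixed SDAC policies]
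\label{thm:main}
Under the hypotheses of Section~\ref{sec:model}, for every $\eta>0$, the
controller of Section~\ref{sec:controller} has
\[
\Reg(H)\le\frac{\log(H+1)}{\eta}+\eta T\Gamma_\alpha,
\]
where
\[
\Gamma_\alpha\triangleq\frac{G_\alpha^2}{2}
+\frac{\alpha G_\alpha(L_x+\alpha L_u)}{(1-\alpha)^2}.
\]
For $\eta=\sqrt{\log(H+1)/(T\Gamma_\alpha)}$, the bound equals
$2\sqrt{\Gamma_\alpha T\log(H+1)}$.
\end{theorem}

The proof rests on the explicit solution of \eqref{eq:update}. With
$W_i(t)=\exp(-\eta\sum_{r<t}g_{r,i})$ and $S(t)=\sum_iW_i(t)$, that solution is
\begin{equation}
\label{eq:solution}
m_{t,i}=\frac{W_i(t)}{\max\{H+1,S(1),\ldots,S(t)\}}.
\end{equation}
Letting time vary continuously in this formula and differentiating once gives
everything we need about the update.

\begin{lemma}[Movement and linear regret]
\label{lem:max}
Let $\g_1,\ldots,\g_T\in\mathbb{R}^H$ satisfy $\|\g_t\|_\infty\le G$. Start
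\eqref{eq:update} from $m_{1,i}=1/(H+1)$. Then, for $t\in[T]$,
\begin{equation}
\label{eq:move}
\|\m_{t+1}-\m_t\|_1\le\eta G,
\end{equation}
and, for every $\m\in\MH$,
\begin{equation}
\label{eq:linear}
\sum_{t=1}^T\langle\g_t,\m_t-\m\rangle
\le\frac{\log(H+1)}{\eta}+\frac{\eta TG^2}{2}.
\end{equation}
\end{lemma}

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the original proof}
The proof in \cite{AN} depends on nine lemmas (Lemmas~1--3, 5, 6, and 8--11
there). To reach \eqref{eq:move} and \eqref{eq:linear}, it first derives a
Pinsker-type inequality on $\MH$ from the Hessian of the negentropy and a limit
at the boundary. It combines that inequality with an optimality condition and
the symmetric Bregman identity to bound the movement. It then uses the
optimality condition again, with the three-point identity and Young's
inequality, to bound the regret, and finally estimates the initial divergence.
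Citing a general OMD theorem would leave these steps inside the citation. Here
they are replaced by \eqref{eq:solution} and the two first derivatives
\eqref{eq:velocity} and \eqref{eq:identity}. The storage-specific steps use the
same ideas as \cite{AN,cumulative}.

\paragraph{Role of the running maximum}
The usual device of adding an expert with zero loss does not turn
\eqref{eq:update} into ordinary exponential weights. For $H=1$, a step with
$\eta g=-\log4$ followed by a step with $\eta g=\log4$ takes the parameter from
$1/2$ to $1$ and then to $1/4$. Any fixed function of the cumulative gradient
would return to $1/2$. The denominator in \eqref{eq:solution} accounts for the
difference.

\paragraph{Scope}
The infinite-memory bound \cite[Cor.~2]{AN} uses only the statement of
Theorem~\ref{thm:main} and a truncation estimate, so it follows as before. The
minimax lower bound \cite[Thm.~2]{AN} is a separate result that we do not
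revisit.

\section{Conclusion}

The parameter of the online SDAC controller is a vector of exponential weights
normalized by a running maximum. Its continuous-time version has linear regret
at most $\log(H+1)/\eta$ and speed at most $\eta G_\alpha$. The term
$\eta T\Gamma_\alpha$ pays for two lags behind this path: the parameter is held
fixed within each round, and the stored amount responds gradually when the
parameter changes.

\appendices
\section{Proofs for the Online SDAC Controller}
\label{app:controller}

\begin{proof}[Proof that \eqref{eq:update} is the OMD step]
The OMD step of \cite{AN} minimizes over $\MH$ the strictly convex function
\[
\eta\langle\g_t,\m\rangle
+\sum_{i=1}^H\Bigl(m_i\log\frac{m_i}{m_{t,i}}-m_i+m_{t,i}\Bigr).
\]
At the positive vector $\m_{t+1}\in\MH$ given by \eqref{eq:update}, every
partial derivative equals $-\log Z_t$. The derivative toward any $\m\in\MH$ is
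therefore $(\|\m_{t+1}\|_1-\|\m\|_1)\log Z_t$. This is nonnegative, since
$Z_t>1$ forces $\|\m_{t+1}\|_1=1$. Hence $\m_{t+1}$ is the unique minimizer.
\end{proof}

\section{Proofs for the Regret Upper Bound}
\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Put $\g(s)=\g_t$ for $s\in[t,t+1)$. For real $s\in[1,T+1]$, define
\begin{gather*}
W_i(s)\triangleq\exp\Bigl(-\eta\int_1^sg_i(r)\,dr\Bigr),
\qquad S\triangleq\sum_{i=1}^HW_i,\\
N(s)\triangleq\max\Bigl\{H+1,\max_{1\le r\le s}S(r)\Bigr\},
\qquad p_i\triangleq\frac{W_i}{N}.
\end{gather*}
Then $\p(s)\in\MH$, and $S'/N=-\eta\langle\g,\p\rangle$ between integer times.

\emph{Solution of the update.}
On $[t,t+1]$, the function $S$ is a sum of exponentials, hence convex, and
$S(t)\le N(t)$. If $S$ rises above $N(t)$, it therefore keeps increasing until
$t+1$. So the interval splits into at most two pieces: \emph{$N$ is constant on
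the first, and $N=S$ on the second.} The functions $W_i,S,N,p_i$ are continuous,
and they are smooth inside each piece, where all derivatives below are taken.

In particular, $N(t+1)=\max\{N(t),S(t+1)\}$. If $\m_t=\p(t)$, then
$m_{t,i}e^{-\eta g_{t,i}}=W_i(t+1)/N(t)$. Hence $Z_t=N(t+1)/N(t)$ and
$\m_{t+1}=\p(t+1)$. Since $\m_1=\p(1)$, we have $\m_t=\p(t)$ for all
$t\in[T+1]$, which is \eqref{eq:solution}.

\emph{Speed.}
Differentiating $p_i=W_i/N$ gives
\begin{equation}
\label{eq:velocity}
p_i'=-\eta p_i(g_i-\mu).
\end{equation}
Here $\mu=0$ on the first piece, and $\mu=\langle\g,\p\rangle$ on the second,
where $\sum_ip_i=1$. In both cases,
\[
\sum_ip_i(g_i-\mu)^2=\sum_ip_ig_i^2-\mu^2\le G^2.
\]
Cauchy--Schwarz and $\sum_ip_i\le1$ now give $\|\p'\|_1\le\eta G$. Thus
\begin{equation}
\label{eq:speed}
\|\p(s)-\m_t\|_1\le\eta G(s-t),\qquad s\in[t,t+1].
\end{equation}
The case $s=t+1$ is \eqref{eq:move}.

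\emph{Loss.}
Let $A\triangleq\log N+S/N$. On each piece, either $N'=0$ or $S=N$, so
\begin{equation}
\label{eq:identity}
A'=\frac{S'}{N}+\frac{N'}{N}\Bigl(1-\frac SN\Bigr)
=-\eta\langle\g,\p\rangle.
\end{equation}
Integrating, we obtain the exact formula
\begin{align*}
R(\m)&\triangleq\eta\int_1^{T+1}\langle\g,\p-\m\rangle\,ds\\
&=A(1)-A(T+1)+\sum_im_i\log W_i(T+1),
\end{align*}
where $A(1)=\log(H+1)+H/(H+1)$. We have $A\ge\log(H+1)$ by definition. We also
have $A\ge1+\log S\ge1+\log W_i$, by $z\ge1+\log z$ at $z=S/N$. These two bounds
give, respectively,
\[
R(\mathbf{0})\le\frac{H}{H+1},
\qquad
R(\mathbf{e}_i)\le A(1)-1.
\]
Both right-hand sides are at most $\log(H+1)$; for the first, use
$z\ge1+\log z$ at $z=1/(H+1)$. Since $R$ is affine, $R(\m)\le\log(H+1)$ on all
of $\MH$. Finally, by \eqref{eq:speed},
\begin{align*}
&\sum_{t=1}^T\langle\g_t,\m_t-\m\rangle-\frac{R(\m)}{\eta}\\
&\qquad=\sum_{t=1}^T\int_t^{t+1}\langle\g_t,\m_t-\p(s)\rangle\,ds
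\le\frac{\eta TG^2}{2}.
\end{align*}
This proves \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:G}, Lemma~\ref{lem:max} applies with $G=G_\alpha$. Define the
signed state error and the clipped amount by
\[
d_t\triangleq x_t(\m_t)-x_t,
\qquad
\kappa_t\triangleq u_t(\m_t)-u_t\ge0.
\]
If $\kappa_t>0$, then $u_t=\alpha x_t$ by \eqref{eq:clip}, and feasibility of
the fixed policy $\m_t$ gives $\kappa_t\le\alpha d_t$. Whether or not clipping
occurs, it follows that
\[
\kappa_t\le\alpha|d_t|,
\qquad
|\alpha d_t-\kappa_t|\le\alpha|d_t|.
\]
By \eqref{eq:dynamics} and Lemma~\ref{lem:fixed},
\[
d_{t+1}=(\alpha d_t-\kappa_t)
+\langle\bphi_{t+1}^x,\m_{t+1}-\m_t\rangle.
\]
Hence $|d_{t+1}|\le\alpha|d_t|+\alpha\eta G_\alpha/(1-\alpha)$ by
\eqref{eq:phi} and \eqref{eq:move}. Since $d_1=0$, induction yields
\begin{equation}
\label{eq:tracking}
|d_t|\le\frac{\alpha\eta G_\alpha}{(1-\alpha)^2}.
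\end{equation}

Now fix $\m\in\MH$. The pairs $(x_t,u_t)$, $(x_t(\m_t),u_t(\m_t))$, and
$(x_t(\m),u_t(\m))$ all lie in $\mathcal{D}_\alpha$. Compare the first two by
\eqref{eq:lipschitz}, and the last two by the subgradient inequality and
Lemma~\ref{lem:fixed}. This gives
\begin{multline*}
c_t(x_t,u_t)-c_t\bigl(x_t(\m),u_t(\m)\bigr)\\
\le(L_x+\alpha L_u)|d_t|+\langle\g_t,\m_t-\m\rangle.
\end{multline*}
By \eqref{eq:tracking} and \eqref{eq:linear}, the sum over $t\in[T]$ is at most
$\log(H+1)/\eta+\eta T\Gamma_\alpha$. Since $\m$ was arbitrary, the first
assertion follows. The second follows by substituting the stated $\eta$.
\end{proof}

\end{document}
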